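\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\E{\mathbb{E}}
\def\Sm{\mathcal{S}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the risk bound for kernel smoothed principal
components of sparse, correlated functional data}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the main theorem of Paul and Peng (2008), which
bounds the $L^2$ risk of eigenfunctions estimated by kernel smoothing from
sparse, noisy and correlated curves. We condition on the unobserved curves.
The correlation then enters only through their sample covariance, and the
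sampling error is an average of sums of independent terms. One elementary
fourth moment inequality handles both parts. It replaces the case analysis of
mixed moments and all the exponential inequalities in the original proof. The
leading constant is retained, the conditions on the bandwidth, the correlation
and the noise are weakened, and the number of measurements per curve may grow
at any rate. We also make explicit two terms that the original statement
omits, one due to the endpoints and one to the estimate of the noise variance,
and we show by examples that neither can be dropped in general.
\end{abstract}

\section{Introduction}

In longitudinal and spatio-temporal studies, each curve is often recorded at a
few irregular times and with error. Curves that are neighbours in time or
space may also be correlated. The functional principal components must then be
estimated by pooling the curves, and one would like to know the separate costs
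of sparsity and of correlation. Theorem 4.2 of Paul and Peng (2008) answers
this question for a kernel smoothing estimator. Our purpose is to give a
simple proof of that theorem. Statement numbers and all comments on their
paper refer to its arXiv version.

We begin with the data model. The observations are
\begin{equation}\label{eq:model}
Y_{ij}=X_i(T_{ij})+\sigma\varepsilon_{ij},\qquad
X_i=\sum_{k=1}^M\sqrt{\lambda_k}\,\xi_{ik}\psi_k ,
\end{equation}
for $1\le i\le n$ and $1\le j\le m_i$, where $m:=\min_i m_i\ge2$. The $\psi_k$
are orthonormal in $L^2[0,1]$. The scores are centered and jointly Gaussian,
with $\E\,\xi_{ik}\xi_{i'k'}=\delta_{kk'}\rho_{ii'}$ for a correlation matrix
$\mathbf R=(\rho_{ii'})$. Thus every curve has covariance
$C=\sum_k\lambda_k\psi_k\otimes\psi_k$. The times $T_{ij}$ are i.i.d.\ with a
known density $g$ on $[0,1]$, and the errors are i.i.d.\ with mean 0 and
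variance 1. Scores, times and errors are mutually independent. This is the
setting of the analysis of Paul and Peng, except that they take the errors to
be Gaussian and we only require $\E\varepsilon_{11}^4<\infty$.

Most of the existing theory concerns independent curves. Yao, M\"uller and
Wang (2005) smooth the products of distinct measurements on a curve. Hall,
M\"uller and Wang (2006) show that the resulting eigenfunctions converge at the
rate of a one-dimensional smoothing problem, and Li and Hsing (2010) treat
general sampling frequencies. Zhou, Wei and Yao (2022) let the index of the
eigenfunction diverge and bound the mean squared error on an event of high
probability. Yan and Yao (2026) obtain minimax rates in that regime with a
sieve estimator. For dependent curves, Zhang and Li (2020) give rates in
probability under spatial dependence, and Belhakem (2026) studies independent
arrays of curves with separable covariance. These papers concern other
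estimators, and we know of no proof of the theorem of Paul and Peng besides
their own.

Their proof expands the first order term of the loss into five-fold integrals.
It evaluates these by Wick's formula, going through the ways in which four
measurement indices can coincide. The remainder is controlled by a supremum
norm bound, which needs Bernstein's inequality, large deviation bounds for
Gaussian quadratic forms and a discretization. These steps occupy most of
their Appendices C--F.

We now describe the present argument. Let $C_n=n^{-1}\sum_iX_i\otimes X_i$ be
the sample covariance of the unobserved curves. After a rotation, $C_n-C$ is a
weighted sum of i.i.d.\ terms, and the leading constant can be read off. Given
the curves, the measurements are independent. Splitting them into disjoint
pairs reduces the sampling error to a sum of independent operators, so that
only a single pair has to be examined. The variance bound for that pair holds
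for every test function, and therefore it also controls the operator norm of
the error, through the trace of its fourth power. This disposes of the
remainder. The strip along the diagonal is so narrow that crude bounds suffice
there.

The individual tools are known. Comparison with the fully observed sample is a
familiar device; see Hall \textit{et al.} (2006, Theorem 3) for dense designs.
The pairing is due to Hoeffding (1963, Section 5), and Terada and Yara (2026)
use a representation of U-statistics in covariance estimation. The trace
computation is the fourth moment case of the method used for noncommutative
Khintchine inequalities (Buchholz, 2001; Tropp, 2015). The perturbation lemma
is a standard reduced resolvent bound (Kato, 1980), of the kind from which
Paul and Peng also start. Our contribution is to combine these tools so that
the long calculations become unnecessary. Each of them is proved below.

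Section \ref{sec:method} recalls the estimator, and Section \ref{sec:results}
states the results, including two corrections that the original statement
needs. Section \ref{sec:proof} proves the main theorem from two short lemmas,
which are in Appendix A. Section \ref{sec:discussion} comments on its scope.
Appendix B treats pointwise errors and the noise variance, and Appendix C
contains the examples.

\section{Method}\label{sec:method}

We identify a kernel on $[0,1]^2$ with its integral operator. The symbol
$\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm, and
$\|\cdot\|_F$ is the Hilbert--Schmidt norm. A dot, as in $W\cdot C$, denotes
the pointwise product of kernels. Put
$|f|_*=\|f\|_\infty+\|f'\|_\infty+\|f''\|_\infty$. The letter $c$ stands for
constants, and the bandwidth $h=h_n$ is at most a small constant $h_0\le1$.

\subsection{Linearized kernel smoothing}

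The smoother is built from two functions.
\begin{itemize}
\item[{\bf B1}] $K$ is Lipschitz, even, supported in $[-B_K,B_K]$, and
$\int K=1$.
\item[{\bf B2}] $Q\ge0$ is even, supported in $[-C_Q,C_Q]$, and
$\sum_{l\in\mathbb Z}Q(x-l)\equiv1$.
\end{itemize}
Let $B=B_K+C_Q$, $K_h=h^{-1}K(\cdot/h)$ and $s_l=lh$. (A shift of the grid
does not affect our upper bounds.) At the point $s$, the linearized smoother
of Paul and Peng gives a measurement at time $u$ the weight
\[
\omega_0(s,u)=\frac1{g(s)}\sum_l Q\Big(\frac{s-s_l}h\Big)
\big[K_h(s_l-u)+(s-s_l)K_h'(s_l-u)\big].
\]
Since $g$ will be bounded below, $\omega=\omega_0$ satisfies
\begin{equation}\label{eq:size}
|\omega(s,u)|\le c\,h^{-1}\mathbf 1\{|s-u|\le Bh\}.
\end{equation}
Convolution with $K_h$ preserves affine functions, so by {\bf B2},
\begin{equation}\label{eq:affine}
\int_{\mathbb R}\omega_0(s,u)F(u)\,du=F(s)/g(s)\qquad\text{for affine }F.
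\end{equation}

The bias calculations of Paul and Peng integrate over the whole line, as in
(\ref{eq:affine}). When the design is confined to $[0,1]$, this neglects the
endpoints. The identity is restored by a reflection in the manner of Hestenes
(1941):
\[
\omega_1(s,u)=\omega_0(s,u)-3\omega_0(s,-u)+8\omega_0(s,-2u)
-3\omega_0(s,2-u)+8\omega_0(s,3-2u).
\]
On $[0,1]^2$ this weight satisfies (\ref{eq:size}), and it equals $\omega_0$
for $s\in(Bh,1-Bh)$. An affine $F$ obeys $F(-x)=4F(x/2)-3F(x)$ and the mirror
identity at 1. Hence $\int_0^1\omega_1(s,u)F(u)\,du=F(s)/g(s)$ for all
$s\in[0,1]$. From now on $\omega$ is either $\omega_0$ or $\omega_1$.

\subsection{The combined estimator}

The off-diagonal and diagonal estimates are
\begin{align*}
\widetilde C(s,t)&=\frac1n\sum_{i=1}^n\frac1{m_i(m_i-1)}\sum_{j,j'=1}^{m_i}
Y_{ij}Y_{ij'}\,\omega(s,T_{ij})\,\omega(t,T_{ij'}),\\
\widehat C_*(t)&=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}
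Y_{ij}^2\,\omega(t,T_{ij}),\qquad
\widehat D(t)=\max\{\widehat C_*(t)-\widehat\sigma^2,\,h^2\},
\end{align*}
where $\widehat\sigma^2$ estimates $\sigma^2$. Fix $A>4B$. Let $W$ be a
symmetric kernel with values in $[0,1]$ that equals 1 for $|s-t|\le2Bh$ and 0
for $|s-t|>Ah$, and let $\overline W=1-W$. Writing $z=(s+t)/2$ throughout, set
\begin{equation}\label{eq:estimator}
\widehat C_c(s,t)=\overline W(s,t)\,\widetilde C(s,t)+W(s,t)\,\widehat D(z).
\end{equation}
With $\omega=\omega_0$, these are formulas (7), (9) and (11) of Paul and Peng.
Their proof takes $W=\mathbf 1\{|s-t|\le Ah/2\}$. The Gaussian smoothing of
this indicator, which appears in their definition, is treated in Section
\ref{subsec:risk}.

\subsection{Estimation of $\sigma^2$}

Fix $0<t_0<t_1<1$ and a probability measure $\mu$ with compact support in
$(A,\infty)$. The estimator (13) of Paul and Peng is
\begin{equation}\label{eq:sigma}
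\widehat\sigma^2=\frac1{t_1-t_0}\int_{t_0}^{t_1}\!\!\int
\big[\widehat C_*(t)-\widetilde C(t-uh,t+uh)\big]\,d\mu(u)\,dt .
\end{equation}

\section{Asymptotic properties}\label{sec:results}

We assume the model (\ref{eq:model}), conditions {\bf B1}--{\bf B2}, and the
following.
\begin{itemize}
\item[{\bf A1}] $g\ge c_0>0$ and $|g|_*\le c_1$.
\item[{\bf A2}] $|\psi_k|_*\le c_1$ for $1\le k\le M$.
\item[{\bf C1}] $\lambda_k-\lambda_{k+1}\ge\gamma>0$ for $1\le k\le M$, where
$\lambda_{M+1}=0$.
\end{itemize}
Constants depend only on $c_0,c_1,\gamma$, on upper bounds for
$M,\lambda_1,\sigma,\E\varepsilon_{11}^4$, and on the fixed choices in Section
\ref{sec:method}. They are therefore uniform over the class $\Theta$ of pairs
$(C,g)$ obeying these bounds, and over $n$, $h$, the $m_i$ and $\mathbf R$.

Let $\Sm f(s)=\int_0^1\omega(s,u)f(u)g(u)\,du$, and define
\[
r=\frac{\tr\mathbf R^2}{n^2}=\frac1n+\frac1{n^2}\sum_{i\ne i'}\rho_{ii'}^2,
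\qquad
\Gamma_\nu=\sum_{k\le M,\,k\ne\nu}
\frac{\lambda_k\lambda_\nu}{(\lambda_k-\lambda_\nu)^2},\qquad
b=h^2+\sup_{|f|_*\le1}\|\Sm f-f\| .
\]
Replace $fg$ by its tangent line at $s$ and use (\ref{eq:size}) and
(\ref{eq:affine}). This gives
\begin{equation}\label{eq:bias}
|\Sm f(s)-f(s)|\le c\,h^2|f|_*
\end{equation}
for all $s\in[0,1]$ if $\omega=\omega_1$, and for $s\in[Bh,1-Bh]$ if
$\omega=\omega_0$. Since $|\Sm f|\le c|f|_*$ everywhere, we have $b^2\le ch^4$
in the first case and $b^2\le ch$ in the second. The weight $\omega_0$ also
gives $b^2\le ch^4$ if the curves and the design extend smoothly to a fixed
neighbourhood of $[0,1]$. Integrals over design points then run over that
neighbourhood, and the proofs are unchanged.

We first record the pointwise bounds, which correspond to Theorem 4.1 and
Corollary 4.1 of Paul and Peng.

\begin{prop}\label{prop:pointwise}
Let $v_n=(nmh)^{-1}+(nm^2h^2)^{-1}$.
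\begin{itemize}
\item[(i)] The estimator (\ref{eq:sigma}) satisfies
$\E(\widehat\sigma^2-\sigma^2)^2\le c(h^4+v_n)$.
\item[(ii)] If $\widehat\sigma^2=\sigma^2$, then
$\Var\widehat C_c(s,t)\le c(r+v_n)$. If also $\omega=\omega_1$ and the maximum
with $h^2$ is omitted from $\widehat D$, then
$|\E\widehat C_c(s,t)-C(s,t)|\le ch^2$.
\end{itemize}
\end{prop}

Now fix $\nu\le M$. Let $\widehat\psi_\nu$ be a unit eigenfunction for the
$\nu$-th largest eigenvalue of $\widehat C_c$, or any unit function if there
is no such eigenvalue. Choose its sign so that
$\langle\widehat\psi_\nu,\psi_\nu\rangle\ge0$. The loss is
$L=\|\widehat\psi_\nu-\psi_\nu\|^2\le2$.

\begin{thm}\label{thm:main}
Suppose that $nmh^2\ge1$. Then for either choice of $\omega$, any estimator
$\widehat\sigma^2$ and any $\epsilon>0$,
\begin{equation}\label{eq:main}
\E L\le(1+\epsilon)\,\Gamma_\nu\,r+c_\epsilon\Big(r^2+b^2+\frac1{nmh}
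+h^2\,\E(\widehat\sigma^2-\sigma^2)^2\Big).
\end{equation}
\end{thm}

Theorem 4.2 of Paul and Peng follows at once.

\begin{cor}\label{cor:PP}
Suppose that $b=O(h^2)$, as is the case for $\omega_1$, and that $\sigma^2$ is
known or estimated by (\ref{eq:sigma}). Let $\overline m=\max_im_i$ and
$\|\mathbf R\|\le\kappa_n$. If $\overline mh\to0$, $nh^2\to\infty$ and
$\kappa_n\overline m\,h^{-1}n^{-1/2+\epsilon'}\to0$ for some $\epsilon'>0$,
then for every $\epsilon>0$,
\begin{equation}\label{eq:PP}
\sup_{(C,g)\in\Theta}\E L\le(1+\epsilon)\frac{\Gamma_\nu}n
+(1+\epsilon)\Big(\frac1{n^2}\sum_{i\ne i'}\rho_{ii'}^2\Big)\Gamma_\nu
+O(h^4)+O\Big(\frac1{nmh}\Big).
\end{equation}
\end{cor}

\begin{proof}
We have $r\le\|\mathbf R\|\tr\mathbf R/n^2\le\kappa_n/n=o(n^{-1/2})$. Since
$mh\to0$, it follows that $r^2=o(1/(nmh))$. By Proposition
\ref{prop:pointwise}(i), the last term of (\ref{eq:main}) is
$O(h^4+1/(nmh))$.
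\end{proof}

The original bound has $\Gamma_\nu+O(h)$ in the second term, so (\ref{eq:PP})
is slightly sharper. However, the original is stated for $\omega_0$ without
any provision for the endpoints, and the sentence before it admits every
$\widehat\sigma^2$ that is consistent in mean square. Read literally, it is
false on both counts.

\begin{prop}\label{prop:examples}
Let $M=1$, $\lambda_1=1$, $g\equiv1$, $\mathbf R=I$, $m_i=2$, $h=n^{-1/5}$ and
$W=\mathbf 1\{|s-t|\le Ah/2\}$, so that the right side of (\ref{eq:PP}) is
$O(h^4)$.
\begin{itemize}
\item[(i)] If $\omega=\omega_0$, $Q$ is continuous, $\psi_1\equiv1$ and
$\sigma^2$ is known, then $\liminf h^{-1}\E L>0$.
\item[(ii)] If $\omega=\omega_1$ and $\psi_1$ is positive and nonconstant, then
there is a $\widehat\sigma^2$ with $\E(\widehat\sigma^2-\sigma^2)^2=O(h)$ for
which $\liminf h^{-3}\E L>0$.
\end{itemize}
\end{prop}

Thus the terms $b^2$ and $h^2\E(\widehat\sigma^2-\sigma^2)^2$ in
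(\ref{eq:main}) are both attained, up to constants.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $\E_X$ and $\Var_X$ for moments given $X_1,\dots,X_n$, and put
$\eta=\widehat\sigma^2-\sigma^2$. Let
\[
x_i=1+|X_i|_*,\qquad \Lambda=\Big(\frac1n\sum_ix_i^8\Big)^{1/4}.
\]
Then $\E\Lambda^4\le c$, and $n^{-1}\sum_ix_i^{2q}\le\Lambda^q$ for $q=1,2,4$.
Given the curves, the pairs $(T_{ij},Y_{ij})$ are independent, and
\begin{equation}\label{eq:Y}
\E_X(Y_{ij}^4\mid T_{ij})\le c\,x_i^4 .
\end{equation}
By (\ref{eq:estimator}), the error splits into symmetric kernels as
\begin{equation}\label{eq:split}
\widehat C_c-C=\underbrace{C_n-C}_{\Delta}
+\underbrace{\overline W\cdot(\widetilde C-\E_X\widetilde C)}_{N}
+\underbrace{\overline W\cdot(\E_X\widetilde C-C_n)}_{G_1}
+\underbrace{W\cdot(\widehat D(z)-C_n)}_{G_2}.
\end{equation}
Let $H$ be the inverse of $\lambda_\nu-C$ on $\psi_\nu^\perp$, extended by
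$H\psi_\nu=0$. By {\bf C1}, $\|H\|\le1/\gamma$.

\subsection{The fully observed curves}

\begin{prop}\label{prop:Delta}
$\E\|H\Delta\psi_\nu\|^2=\Gamma_\nu r$ and $\E\|\Delta\|^4\le cr^2$.
\end{prop}

\begin{proof}
Write $\mathbf R/n=O\operatorname{diag}(p_1,\dots,p_n)O^T$ with $O$
orthogonal. Then $p_a\ge0$, $\sum p_a=1$ and $\sum p_a^2=r$. Let
$X_a'=\sum_k\sqrt{\lambda_k}\xi_{ak}'\psi_k$ be independent copies of $X_1$.
The Gaussian family $(\sum_aO_{ia}\sqrt{np_a}\,X_a')_i$ has the law of
$(X_i)_i$. Hence $\Delta$ has the law of $\sum_ap_a(X_a'\otimes X_a'-C)$. The
functions
\[
H(X_a'\otimes X_a'-C)\psi_\nu=\sum_{k\ne\nu}
\frac{\sqrt{\lambda_k\lambda_\nu}}{\lambda_\nu-\lambda_k}\,
\xi_{ak}'\xi_{a\nu}'\,\psi_k
\]
are independent and centered, with mean squared norm $\Gamma_\nu$. This proves
the identity. The inequality is Lemma \ref{lem:moment} with
$\alpha=\beta=c$, because $\sum p_a^4\le r^2$.
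\end{proof}

\subsection{Norm bounds on the sampling error}

\begin{prop}\label{prop:N}
If $nmh^2\ge1$, then $\E\|N\psi_\nu\|^2+\E\|N\|^4\le c/(nmh)$.
\end{prop}

\begin{proof}
Where $\overline W\ne0$ we have $|s-t|>2Bh$. For such $s,t$, the terms $j=j'$
of $\widetilde C$ vanish by (\ref{eq:size}), so that
\begin{equation}\label{eq:U}
\widetilde C(s,t)=\frac1n\sum_i\binom{m_i}2^{-1}\sum_{j<j'}\Phi_{ijj'}(s,t),
\end{equation}
where $\Phi_{ijj'}$ is the symmetrization in $(s,t)$ of
$Y_{ij}Y_{ij'}\,\omega(s,T_{ij})\,\omega(t,T_{ij'})$.

\emph{One pair.} Put $Z_{ijj'}=x_i^{-2}\,\overline W\cdot\Phi_{ijj'}$. For
$f\in L^2$ let $f^*(u)=\int|\omega(t,u)f(t)|\,dt$. By (\ref{eq:size}) and
Young's inequality, $\|\omega(\cdot,u)\|^2\le c/h$ and $\|f^*\|\le c\|f\|$.
Since $0\le\overline W\le1$,
\[
\|Z_{ijj'}f\|\le\frac{c\,|Y_{ij}Y_{ij'}|}{x_i^2\sqrt h}
\big(f^*(T_{ij})+f^*(T_{ij'})\big),\qquad
\|Z_{ijj'}\|_F\le\frac{c\,|Y_{ij}Y_{ij'}|}{x_i^2\,h}.
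\]
Using (\ref{eq:Y}) and $g\le c_1$, we obtain
\begin{equation}\label{eq:pair}
\E_X\|Z_{ijj'}f\|^2\le c\,h^{-1}\|f\|^2,\qquad
\E_X\|Z_{ijj'}\|_F^4\le c\,h^{-4}.
\end{equation}

\emph{Disjoint pairs.} For each $i$, choose a family $\pi_i$ of
$\lfloor m_i/2\rfloor\ge m/3$ disjoint pairs in $\{1,\dots,m_i\}$, and set
\[
N_\pi=\sum_i\sum_{\{j,j'\}\in\pi_i}\frac{x_i^2}{n|\pi_i|}
\,(Z_{ijj'}-\E_XZ_{ijj'}).
\]
Every pair belongs to the same number of families $\pi_i$. So by (\ref{eq:U}),
$N$ is the average of $N_\pi$ over all choices of $\pi=(\pi_i)$, and by
convexity it suffices to bound each $N_\pi$.

Given the curves, the summands of $N_\pi$ are independent. The squares of
their coefficients add up to at most $3\Lambda^2/(nm)$, and the fourth powers
to at most $27\Lambda^4/(nm)^3$. By (\ref{eq:pair}), Lemma \ref{lem:moment}
applies with $\alpha=c/h$ and $\beta=c/h^2$. It gives
\[
\E_X\|N_\pi\psi_\nu\|^2\le\frac{c\Lambda^2}{nmh},\qquad
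\E_X\|N_\pi\|^4\le c\Lambda^4\Big(\frac1{(nm)^2h^3}+\frac1{(nm)^3h^4}\Big)
\le\frac{c\Lambda^4}{nmh},
\]
where the last step uses $nmh^2\ge1$. Now take expectations.
\end{proof}

\subsection{The bias and the diagonal strip}

\begin{prop}\label{prop:G}
$\E\|G_1\|^2\le cb^2$ and
$\E\|G_2\|^2\le c\big(hb^2+(nm)^{-1}+h^2\E\eta^2\big)$.
\end{prop}

\begin{proof}
We have $\E_X\Phi_{ijj'}=\Sm X_i\otimes\Sm X_i$. By (\ref{eq:U}),
\[
\|G_1\|_F\le\frac1n\sum_i\|\Sm X_i-X_i\|\,\big(\|\Sm X_i\|+\|X_i\|\big)
\le c\Lambda b .
\]

For $G_2$, let $D_n(t)=C_n(t,t)$ and $e=\widehat C_*-D_n-\sigma^2$. The terms
of $\widehat C_*$ are conditionally independent, so (\ref{eq:size}) and
(\ref{eq:Y}) give
\begin{equation}\label{eq:Cstar}
\E_X\widehat C_*=\Sm(D_n+\sigma^2),\qquad
\Var_X\widehat C_*(t)\le\frac{c\Lambda^2}{nmh}.
\end{equation}
As $|D_n+\sigma^2|_*\le c\Lambda$, it follows that
$\E\|e\|^2\le c(b^2+1/(nmh))$. Next, $C_n(z-d,z+d)$ is an even function of $d$
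with second derivative bounded by $c\Lambda$, so
\begin{equation}\label{eq:even}
|C_n(s,t)-D_n(z)|\le c\Lambda(s-t)^2 .
\end{equation}
Also $|\widehat D-D_n|\le|e|+|\eta|+h^2$, because $D_n\ge0$. Therefore,
pointwise,
\[
|G_2|\le W\cdot|e(z)|+(|\eta|+c\Lambda h^2)\,W .
\]
A kernel dominated in absolute value by another has no larger operator norm.
Young's inequality gives $\|W\|\le2Ah$, and the change of variables
$(s,t)\mapsto(z,s-t)$ gives $\|W\cdot e(z)\|_F^2\le2Ah\|e\|^2$. Thus
$\|G_2\|^2\le c(h\|e\|^2+h^2\eta^2+\Lambda^2h^6)$, and $h^6\le hb^2$.
\end{proof}

\subsection{Risk for estimating $\psi_\nu$}\label{subsec:risk}

Let $G=G_1+G_2$, and choose $\delta\in(0,1/2)$ with
$(1+\delta)(1-2\delta)^{-2}\le1+\epsilon$. We claim that
\begin{equation}\label{eq:pathwise}
L\le(1+\epsilon)\|H\Delta\psi_\nu\|^2
+c_\epsilon\big(\|N\psi_\nu\|^2+\|G\|^2+\|\Delta\|^4+\|N\|^4\big).
\end{equation}
If one of $\|\Delta\|,\|N\|,\|G\|$ exceeds $\delta\gamma/3$, this holds because
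$L\le2$. Otherwise Lemma \ref{lem:perturb} applies to $E=\Delta+N+G$, and the
claim follows from $\|H\|\le1/\gamma$ and
$(x+y)^2\le(1+\delta)x^2+(1+\delta^{-1})y^2$. Taking expectations in
(\ref{eq:pathwise}) and using Propositions \ref{prop:Delta}--\ref{prop:G}
proves Theorem \ref{thm:main}. \qed

\vskip.1in\noindent{\bf Remark.} The theorem also holds, for small $h$, when
$\mathbf 1\{|s-t|\le Ah/2\}$ is convolved with a Gaussian density of scale
$\tau$, provided that $\tau^2\log(1/h)=o(h^2)$. Reset the smoothed weight to 1
on $|s-t|\le2Bh$ and to 0 on $|s-t|>Ah$. Since $A>4B$, the Gaussian tail bound
shows that this changes it by at most $h^4$. By (\ref{eq:size}), the estimator
then changes pointwise by at most
$ch^2(1+n^{-1}\sum_im_i^{-1}\sum_jY_{ij}^2)+h^4|\eta|$. This has mean square at
most $c(h^4+h^2\E\eta^2)$ and can be added to $G$. (Paul and Peng ask for
$\tau=o(h)$ in their definition and analyze $\tau=0$.)

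\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} places no condition on $\|\mathbf R\|$, on
$\overline mh$ or on $\overline m/m$. Take $\omega=\omega_1$, the estimator
(\ref{eq:sigma}) and $h=(nm)^{-1/5}$. For large $n$ and every $m\ge2$ we get
\[
\E L\le(1+\epsilon)\Gamma_\nu r+c_\epsilon\big(r^2+(nm)^{-4/5}\big).
\]
If $r\to0$ and $m/n^{1/4}\to\infty$, then $\E L\le(\Gamma_\nu+o(1))\,r$,
because $r\ge1/n$. This is the parametric rate whenever
$\tr\mathbf R^2=O(n)$. Paul and Peng conjectured both an extension to weaker
conditions (after their Theorem 4.2) and a parametric rate under weak
correlation (in their Section 5.3).

Gaussianity and separability were used only in Proposition \ref{prop:Delta}
and in the bound $\E x_i^8\le c$. Under another form of dependence, with
bounded eighth moments, only $\E\|H\Delta\psi_\nu\|^2$ and $\E\|\Delta\|^4$
need to be recomputed. Neither involves the design or the smoother.

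As in the original analysis, the mean is zero, the rank is finite and $g$ is
known. We have not revisited the cross validation procedure or the minimax
lower bound of Paul and Peng, which are separate from the theorem proved here.

\section{Appendix}

\subsection*{Appendix A}

\subsubsection*{Perturbation of an eigenfunction}

\begin{lemma}\label{lem:perturb}
Let $E=\widehat C_c-C$. If $\|E\|\le\delta\gamma$ with $\delta<1/2$, then
$L\le(1-2\delta)^{-2}\|HE\psi_\nu\|^2$.
\end{lemma}

\begin{proof}
By the min--max principle, the $\nu$-th largest eigenvalue $\widehat\lambda$
of $C+E$ exists and satisfies $|\widehat\lambda-\lambda_\nu|\le\|E\|$. Write
$\widehat\psi_\nu=a\psi_\nu+w$ with $a\in[0,1]$ and $w\perp\psi_\nu$. Apply
$H$ to the equation
$(\lambda_\nu-C)\widehat\psi_\nu=(E+\lambda_\nu-\widehat\lambda)\widehat\psi_\nu$
to get
\[
w=aHE\psi_\nu+H(E+\lambda_\nu-\widehat\lambda)w .
\]
Hence $(1-2\delta)\|w\|\le a\|HE\psi_\nu\|$, and in particular $a>0$. Finally,
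$L=2(1-a)\le(1-a^2)/a^2=\|w\|^2/a^2$.
\end{proof}

\subsubsection*{Moments of a sum of independent operators}

\begin{lemma}\label{lem:moment}
Let $Z_a$ be finitely many independent, random, self-adjoint Hilbert--Schmidt
operators with $\E\|Z_af\|^2\le\alpha\|f\|^2$ for all $f$ and
$\E\|Z_a\|_F^4\le\beta^2$. For real numbers $p_a$, let
$S=\sum_ap_a(Z_a-\E Z_a)$ and $q=\sum_ap_a^2$. Then
\[
\E\|Sf\|^2\le q\alpha\|f\|^2,\qquad
\E\|S\|^4\le3q^2\alpha\beta+16\beta^2\sum_ap_a^4 .
\]
\end{lemma}

\begin{proof}
Let $U_a=p_a(Z_a-\E Z_a)$ and $V=\E S^2=\sum_a\E U_a^2$. Centering does not
increase second moments, so $\E\|Sf\|^2=\langle Vf,f\rangle\le q\alpha\|f\|^2$
and $\tr V\le q\beta$. Hence $\tr V^2\le\|V\|\tr V\le q^2\alpha\beta$.

Now use $\|S\|^4\le\tr S^4$ and expand the fourth power. A term in which some
index occurs exactly once has mean zero. The remaining patterns are $aaaa$
and, for $a\ne d$, the patterns $aadd$, $adda$ and $adad$. By Cauchy--Schwarz,
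$\tr(U_aU_dU_aU_d)\le\|U_aU_d\|_F^2=\tr(U_a^2U_d^2)$. Therefore
\[
\E\tr S^4\le\sum_a\E\|U_a\|_F^4+3\sum_{a\ne d}\tr(\E U_a^2\;\E U_d^2)
\le16\beta^2\sum_ap_a^4+3\tr V^2 .\qedhere
\]
\end{proof}

\subsection*{Appendix B}

\subsubsection*{Proof of Proposition \ref{prop:pointwise}}

By (\ref{eq:size}) and (\ref{eq:Y}), the variable $|Y_{ij}\omega(s,T_{ij})|$
has conditional mean at most $cx_i$ and conditional second moment at most
$cx_i^2/h$. Consider two terms of (\ref{eq:U}) from curve $i$. Their
conditional covariance is zero if the two pairs are disjoint, at most
$cx_i^4/h$ if they share one index, and at most $cx_i^4/h^2$ if they coincide.
The last two cases make up fractions at most $4/m_i$ and $4/m_i^2$ of the
total. Hence
\begin{equation}\label{eq:varU}
\Var_X\widetilde C(s,t)\le c\Lambda^2v_n\qquad\text{for }|s-t|>2Bh .
\end{equation}

(i) For $h\le h_0$, all the arguments in (\ref{eq:sigma}) lie in $[Bh,1-Bh]$.
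By (\ref{eq:bias}), (\ref{eq:U}), (\ref{eq:Cstar}) and (\ref{eq:even}), the
integrand has conditional mean
\[
D_n(t)+\sigma^2-C_n(t-uh,t+uh)+O(\Lambda h^2)=\sigma^2+O(\Lambda h^2).
\]
Its conditional variance is at most $c\Lambda^2v_n$, by (\ref{eq:Cstar}) and
(\ref{eq:varU}). Jensen's inequality gives the claim.

(ii) Taking the maximum with $h^2$ is 1-Lipschitz and does not increase
variance. So it suffices to bound the variances of
$\overline W(s,t)\widetilde C(s,t)$ and $\widehat C_*(z)$. Their conditional
variances are at most $c\Lambda^2v_n$. Their conditional means are affine in
$C_n$ and, by (\ref{eq:size}), differ from their expectations by at most
$c\|\Delta\|_\infty$. Since $\Delta$ lies in the span of the
$\psi_k\otimes\psi_{k'}$, we have $\|\Delta\|_\infty\le c\|\Delta\|$.
Proposition \ref{prop:Delta} gives $\E\|\Delta\|^2\le cr$, which proves the
variance bound. With $\omega_1$ and without the maximum, the four relations
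used in (i) give $\E_X\widehat C_c=C_n+O(\Lambda h^2)$ uniformly, and
$\E C_n=C$. \qed

\subsection*{Appendix C}

\subsubsection*{Proof of Proposition \ref{prop:examples}}

Write $\psi=\psi_1$ and let $P$ be the projection onto $\psi^\perp$. Here
$C_n=a_nC$, where $a_n=n^{-1}\sum_i\xi_{i1}^2\to1$ in probability. In both
examples $\eta$ is bounded, so Propositions \ref{prop:Delta}--\ref{prop:G}
give $\|\widehat C_c-C\|=o_P(1)$ and $\|N\psi\|=O_P(h^2)$. If
$\widehat C_c\widehat\psi_1=\widehat\lambda\widehat\psi_1$, then
\[
P(N+G)\psi=P\widehat C_c\psi
=P(\widehat C_c-\widehat\lambda)(\psi-\widehat\psi_1).
\]
Since $|\widehat\lambda|\le\|\widehat C_c\|$, it follows that, with
probability tending to one,
\begin{equation}\label{eq:lower}
3\sqrt L\ge\|PG\psi\|-\|N\psi\| .
\end{equation}

(i) The function $\phi=\Sm1$ is bounded and equals 1 on $[Bh,1-Bh]$. For
$0\le y\le B$ and small $h$, the value $\phi(hy)$ is a continuous function of
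$y$ that does not depend on $h$. It equals $1/2$ at $y=0$, because
$\omega_0(0,\cdot)$ is even and has integral 1 over the line. Hence
$\liminf h^{-1}\|\phi-1\|^2>0$.

We have $G_1=a_n\overline W\cdot(\phi\otimes\phi-1)$ and
$\int(\phi-1)=O(h)$, so $PG_1\psi=a_n(\phi-1+O(h))$ uniformly. As $b^2\le ch$,
Proposition \ref{prop:G} gives $\|G_2\|=O_P(h)$. By (\ref{eq:lower}), $L/h$ is
bounded away from zero with probability tending to one.

(ii) Let $\zeta$ be a Bernoulli variable with mean $h$, independent of the
curves and the data. Put
$\widehat\sigma^2=\sigma^2+2\|\psi\|_\infty^2\zeta$, so that $\E\eta^2=O(h)$.
Condition on $\zeta=1$. Then $\eta$ is a constant, and (\ref{eq:lower}) still
applies.

With probability tending to one, $D_n=a_n\psi^2\le\eta$, and then
$0\le\widehat D\le h^2+|e|$. The estimates in the proof of Proposition
\ref{prop:G} give $\|G_1\|+\|W\cdot\widehat D(z)\|=O_P(h^2)$. Therefore, in
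$L^2$,
\[
G\psi=-a_n(W\cdot C)\psi+O_P(h^2)=-Ah\,\psi^3+o_P(h).
\]
Since $\psi$ is positive and nonconstant, $P\psi^3\ne0$. By (\ref{eq:lower}),
$L/h^2$ is bounded away from zero with conditional probability tending to one.
The event $\zeta=1$ has probability $h$, which proves the claim. \qed

\begin{thebibliography}{99}

\bibitem{Bel} Belhakem, R. (2026). Pooled functional principal components
under noisy and random sampling. arXiv:2612.19308.

\bibitem{Buc} Buchholz, A. (2001). Operator Khintchine inequality in
non-commutative probability. \textit{Math. Ann.} {\bf 319}, 1--16.

\bibitem{HMW} Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of
principal component methods for functional and longitudinal data analysis.
\textit{Ann. Statist.} {\bf 34}, 1493--1517.

\bibitem{Hes} Hestenes, M. R. (1941). Extension of the range of a
differentiable function. \textit{Duke Math. J.} {\bf 8}, 183--192.

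\bibitem{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of
bounded random variables. \textit{J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

\bibitem{Kat} Kato, T. (1980). \textit{Perturbation Theory for Linear
Operators}. Springer.

\bibitem{LH} Li, Y. and Hsing, T. (2010). Uniform convergence rates for
nonparametric regression and principal component analysis in
functional/longitudinal data. \textit{Ann. Statist.} {\bf 38}, 3321--3351.

\bibitem{PP} Paul, D. and Peng, J. (2008). Principal components analysis for
sparsely observed correlated functional data using a kernel smoothing
approach. arXiv:0807.1106. Journal version: \textit{Electron. J. Statist.}
{\bf 5} (2011), 1960--2003.

\bibitem{TY} Terada, Y. and Yara, A. (2026). A theory of nonparametric
covariance function estimation for discretely observed data. arXiv:2603.23302.

\bibitem{Tro} Tropp, J. A. (2015). The expected norm of a sum of independent
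random matrices: an elementary approach. arXiv:1506.04711.

\bibitem{YY} Yan, S. and Yao, F. (2026). Functional principal component
analysis: minimax optimality from sparse to dense designs and beyond.
arXiv:2611.24228.

\bibitem{YMW} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data
analysis for sparse longitudinal data. \textit{J. Amer. Statist. Assoc.}
{\bf 100}, 577--590.

\bibitem{ZL} Zhang, H. and Li, Y. (2020). Unified principal component analysis
for sparse and dense functional data under spatial dependency.
arXiv:2006.13489.

\bibitem{ZWY} Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional
principal component analysis for discretely observed data. arXiv:2209.08768.

\end{thebibliography}

\end{document}
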